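# Between √p and p Examples: The Minimax Error of Margin-Free Learning in K-Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage multiple kernel learning scores a combination of $p$ base kernels by its hinge loss on pairs of instances. Suppose that, in a binary task, some combination has loss at most $\epsilon$, and that nothing is known about its norm or margin. We ask how well labels can be predicted from $n$ examples, in the worst case over kernels and distributions. The minimax error has order $\min\{1,\ \epsilon+\min(\sqrt\epsilon,p/n)+\sqrt p/n\}$, up to a factor $\log p$ in the last term. In the range $\sqrt p\log p\ll n\ll p$ it equals $\sqrt\epsilon/2+o(1)$. In that same range it can be impossible to learn any pair classifier with nontrivial loss, even if a perfect one exists. Thus labels can be learned from almost quadratically fewer examples than the first stage needs. The results are statistical: our learner takes exponential time and does not output a kernel.

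## 1. Introduction

Kumar et al. (2012) reduce Multiple Kernel Learning (MKL) to binary classification in *K-space*. A pair of instances becomes the vector of its $p$ base kernel values, and is labelled by whether the two classes agree. They show that a kernel with small hinge loss in K-space supports an accurate classifier for the original task. The reduction turns $n$ labelled instances into about $n^2/2$ training pairs, which together contain only $n$ label bits. Against $p$ free weights, is this sample worth $n$ examples or $n^2$?

Earlier guarantees are of two kinds. The first kind controls a norm. The bound of Kumar et al. depends on the K-space margin. Kar (2013) and Kar et al. (2013) analyze the first stage under norm constraints on the weights, and Cortes et al. (2010) give margin bounds for one-stage MKL. These bounds can depend mildly on $p$, but they become vacuous as the margin shrinks. The second kind counts parameters. Linear combinations of $p$ kernels have pseudo-dimension at most $p$ (Srebro & Ben-David, 2006), and arguments based on this count need $n$ to be at least of order $p$.

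In this paper we assume only that some combination has K-space hinge loss at most $\epsilon$. For fixed $\epsilon$ and growing $p$, the worst-case error of the best learner passes through three regimes.

| Sample size | Minimax error |
|---|---|
| $n\ll\sqrt p$ | $1/2-o(1)$ |
| $\sqrt p\log p\ll n\ll p$ | $\sqrt\epsilon/2+o(1)$ |
| $n\gg p$ | $\Theta(\epsilon)+o(1)$ |

The middle regime is our main result. To our knowledge, no nontrivial margin-free guarantee was previously available there. It cannot be reached by first proving a generalization bound in K-space, since we also show that generalizing in K-space can require $\Omega(p)$ instances.

On the technical side, we prove that only an exponentially small fraction of the labellings of $m\gg\sqrt p\log p$ instances admit a combination whose average hinge loss is bounded away from 1. The proof combines a dual certificate for the hinge loss with a weighted form of the Sauer–Shelah–Pajor lemma.

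## 2. Method

Let $P$ be a distribution on $\mathcal X\times\{\pm1\}$, and let $K_1,\dots,K_p$ be positive semi-definite (PSD) kernels, with $p\ge2$. Write $z_{xx'}=(K_1(x,x'),\dots,K_p(x,x'))$. The K-space hinge loss of a function $h:\mathbb R^p\to\mathbb R$ is

$$HL_P(h)=\mathbb E_{P\times P}\,[1-yy'h(z_{xx'})]_+ .$$

Let $\epsilon(P)\le1$ be the infimum of this loss over $h(z)=\mu\cdot z$ with $\mu\ge0$. The scale of $\mu$ is free, so it absorbs the margin parameter of Kumar et al.

A learner $A$ knows the kernels, receives $n\ge1$ IID examples and a test instance, and predicts a label. It may be randomized. Let $\mathrm{err}_n(A,P)$ be its overall probability of a mistake. For $\epsilon\in[0,1]$ we study

$$\mathcal E(n,p,\epsilon)=\sup_{\mathcal X,K_1,\dots,K_p}\ \inf_A\ \sup_{P:\ \epsilon(P)\le\epsilon}\mathrm{err}_n(A,P).$$

Our learner uses the optimal *value* of the first-stage objective. Given instances $x_1,\dots,x_m$, a set $I\subseteq[m]$ and labels $y$ on $I$, write $z_{ab}=z_{x_ax_b}$ and define

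$$\Lambda_I(y)=\min_{\mu\in\mathbb R^p}\ \sum_{a<b,\ a,b\in I}[1-y_ay_b\,\mu\cdot z_{ab}]_+,\qquad \Lambda=\Lambda_{[m]}.$$

This is a linear program, so the minimum is attained. It is nondecreasing in $I$.

The learner shuffles the $m=n+1$ training and test instances uniformly at random. It then orients the edges of the cube $\{\pm1\}^m$ so that labellings with small $\Lambda$ have few outgoing edges. The training labels identify one edge, whose endpoints differ only in the test label. The learner predicts according to the head of that edge.

### 2.1. Connection to One-Inclusion Graphs

Predicting by orienting a cube is due to Haussler et al. (1994). Alon et al. (2021) use this method for partial concept classes, where uniform convergence can fail. Our use of it differs in that every labelling is allowed, with a budget of outgoing edges that depends on $\Lambda$. VC dimension arguments determine this budget up to constants and a logarithm. The constant in $\sqrt\epsilon/2$ comes from a large deviation bound.

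### 2.2. Connection to Learning with Similarities

Balcan and Blum (2006) classify by comparing an instance with a few landmarks. One landmark reduces our problem to halfspaces in $\mathbb R^p$, and this is how we handle $n\gg p$. Bao et al. (2022) relate pairwise and pointwise error for pair classifiers of the product form $f(x)f(x')$. Kernel combinations need not have that form.

## 3. Theoretical Results

We state the results first. Section 4 proves the lower bounds, and the appendix contains the remaining proofs. The upper bounds also hold for signed weights and for symmetric similarity functions that are not PSD.

**Theorem 3.1.** *For every $\eta>0$ there is a constant $C_\eta$ such that, for all $p\ge2$, $\epsilon\in[0,1]$ and $n\ge C_\eta\sqrt p\ln p$,*

$$\frac{\sqrt\epsilon}{2}-\frac np\ \le\ \mathcal E(n,p,\epsilon)\ \le\ \frac{\sqrt\epsilon}{2}+\eta .$$

In particular, every fixed $\epsilon<1$ allows prediction better than chance from $O(\sqrt p\log p)$ examples. The next theorem covers all sample sizes and vanishing errors.

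**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$, $p\ge2$ and $\epsilon\in[0,1]$,*

$$c\min\Big\{1,\ \epsilon+\min\big(\sqrt\epsilon,\tfrac pn\big)+\tfrac{\sqrt p}{n}\Big\}\ \le\ \mathcal E(n,p,\epsilon)\ \le\ C\Big(\epsilon+\min\big(\sqrt\epsilon,\tfrac pn\big)+\tfrac{\sqrt p\ln p}{n}\Big).$$

The upper bounds follow from two lemmas. The first reduces learning to counting edges, and the second supplies the counts. For $Y\subseteq\{\pm1\}^m$, let $\mathrm{edges}(Y)$ be the number of cube edges with both endpoints in $Y$.

**Definition.** A concave nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ is a *budget* for $(m,p)$ if, for all kernels, all instances $x_1,\dots,x_m$ and all $Y\subseteq\{\pm1\}^m$,

$$\mathrm{edges}(Y)\le\sum_{y\in Y}\varphi(\Lambda(y)).$$

**Lemma 3.3.** *If $\varphi$ is a budget for $(m,p)$ with $m=n+1$, then $\mathcal E(n,p,\epsilon)\le(\varphi(\epsilon m^2/2)+1)/m$.*

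**Lemma 3.4.** *The following functions are budgets for $(m,p)$:*

1. *$\varphi(t)=2\sqrt{2t}+C\sqrt p\ln p$, for an absolute constant $C$;*
2. *$\varphi(t)=80t/m+20p$;*
3. *$\varphi(t)=\sqrt{t/2}+2\eta m$, for any $\eta\in(0,1)$, provided $m\ge C'_\eta\sqrt p\ln p$, where $C'_\eta$ depends only on $\eta$.*

The three budgets give errors at most

$$2\sqrt\epsilon+\frac{C\sqrt p\ln p+1}{m},\qquad 40\epsilon+\frac{21p}{m},\qquad \frac{\sqrt\epsilon}2+2\eta+\frac1m .$$

For Theorem 3.2, use the first when $\sqrt\epsilon\le p/n$ and the second otherwise. For Theorem 3.1, use the third with $\eta/3$ in place of $\eta$.

The third budget rests on the following fact about random labels. The choice $\mu=0$ has total loss $\binom m2$, so the threshold below is asymptotically the largest possible.

**Theorem 3.5.** *For every $\eta\in(0,1)$ there are $c,C>0$ with the following property. For any $p$ kernels and any $m\ge2$ instances with $m\ge C\sqrt p\ln m$, a uniformly random labelling satisfies*

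$$\Pr\big[\Lambda(y)\le(1-\eta)m^2/2\big]\le\exp(-cm).$$

Finally, no first stage can generalize in K-space at these sample sizes, even if it may output a nonlinear function.

**Theorem 3.6.** *For every $p\ge2$ there are $p$ PSD kernels with the following property. For every procedure that maps $n$ examples to a function $\hat h:\mathbb R^p\to\mathbb R$, some $P$ with $\epsilon(P)=0$ has*

$$\mathbb E\,HL_P(\hat h)\ge1-\frac{2n+1}{p-1}.$$

## 4. Worst-Case Examples

### 4.1. Constructing the Kernels

Let $B_1,\dots,B_r$ be symmetric matrices with zero diagonal, indexed by a finite set $\mathcal X$, where $r\le p-1$. Put $B_0=-\sum_{i\ge1}B_i$ and $K_i=\mathrm{Id}+B_i/\kappa$ for $0\le i\le r$. For large $\kappa$ these kernels are PSD with unit diagonal. Repeat one of them if necessary to obtain $p$ kernels.

Given $\theta\in\mathbb R^r$, set $\theta_0=0$ and $\mu_i=\kappa\theta_i+u$. For large $u$ the weights are nonnegative. The resulting kernel equals $\sum_i\theta_iB_i$ off the diagonal and is at least 1 on it. Labels below are functions of the instance, so diagonal pairs have zero loss.

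### 4.2. Lower Bounds on the Error

Let $\mathcal X=\{0,1,\dots,q\}$. Give the point 0 mass $1-\rho$ and label $+1$. Give every other point mass $\rho/q$ and an independent uniform label. The kernels will not depend on these labels, so the label of an unseen point is unpredictable. Hence every learner has, for some labelling, error at least

$$\frac\rho2\Big(1-\frac\rho q\Big)^n\ \ge\ \frac\rho2\Big(1-\frac{n\rho}q\Big).\tag{1}$$

We use three choices of matrices.

**No pairs.** Take $r=0$. The loss is at most $1-(1-\rho)^2\le2\rho$. With $\rho=\epsilon/2$ and $q\to\infty$, we get $\mathcal E\ge\epsilon/4$.

**Pairs containing 0.** Take $q=p-1$, and let $B_j$ be the indicator of the pair $\{0,j\}$. For every labelling, all pairs containing 0 can be fitted exactly. The other pairs cost at most 1, so $\epsilon(P)\le\rho^2$. With $\rho=\sqrt\epsilon$, (1) gives the lower bound in Theorem 3.1. With $\rho=\min(\sqrt\epsilon,q/(2n))$, it gives $\mathcal E\ge\frac1{16}\min(\sqrt\epsilon,p/n)$.

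**All pairs.** Take the largest $q$ with $\binom{q+1}2\le p-1$, and use one matrix for each pair. Then $p\le\binom{q+2}2\le3q^2$, and $\epsilon(P)=0$ for every labelling. With $\rho=\min(1,q/(2n))$, we get $\mathcal E\ge\frac1{14}\min(1,\sqrt p/n)$. With $\rho=1$, we get the first row of the table in Section 1.

The maximum of these bounds is at least their average. This proves the lower bound in Theorem 3.2.

### 4.3. Lower Bound for the First Stage

To prove Theorem 3.6, let $q=p-1$ and $\mathcal X=[q]\times\{\pm1\}^2$. The instance $x=(j,s,y)$ has label $y$. For $x\ne x'$ define

$$B_i(x,x')=yy'\big(s\,\mathbf 1\{j=i\}+s'\,\mathbf 1\{j'=i\}\big).$$

For $\theta\in\{\pm1\}^q$, let $P_\theta$ draw $j$ and $y$ uniformly and set $s=\theta_j$. On distinct points of its support, $\sum_i\theta_iB_i=2yy'$. Thus $\epsilon(P_\theta)=0$.

Draw $\theta$ uniformly. With probability at least $1-(2n+1)/q$, the indices $j,j'$ of a test pair are distinct and absent from the sample. On this event $z_{xx'}$ is a function of $(j,j',yy'\theta_j,yy'\theta_{j'})$, where $\theta_j,\theta_{j'}$ are independent unobserved signs. So $yy'$ is uniform given the sample and $z_{xx'}$. Since $[1-v]_++[1+v]_+\ge2$ for all $v$, the conditional expected loss is at least 1. Some fixed $\theta$ does at least as badly as the average. ∎

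## 5. Conclusions and Future Work

A small K-space loss becomes useful for prediction at about $\sqrt p$ examples, although finding a pair classifier with small loss can take order $p$. Between these sample sizes, the worst-case value of a K-space loss $\epsilon$ is an error of $\sqrt\epsilon/2$.

We have not determined whether the logarithm in Theorem 3.2 is necessary, nor whether Theorem 3.1 can be attained in polynomial time. It would also be interesting to find the exact error when $n$ is proportional to $p$, and to treat more than two classes.

## Appendix: Proofs

We repeatedly use an elementary fact: for every $A$ there is an $A'$ such that $d\ge A'\sqrt p\ln p$ implies $d\ge A\sqrt p\ln d$.

### A.1. Proof of Lemma 3.3

Any set of cube edges with endpoint set $Y$ has at most $\sum_{y\in Y}\varphi(\Lambda(y))$ members. By Hall's theorem, each edge can be assigned to one of its endpoints so that $y$ receives at most $\lceil\varphi(\Lambda(y))\rceil$ edges. Make that endpoint the tail. The learner uses the first such orientation in a fixed order. This choice depends only on the shuffled instances.

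The learner errs exactly when the true labelling $y$ is the tail of the edge in the test direction. That direction is uniform and independent of the shuffled labelled sample. The error is therefore at most $(\mathbb E\varphi(\Lambda(y))+1)/m$. Comparing with each fixed $\mu$ gives $\mathbb E\Lambda(y)\le\binom m2\epsilon(P)$, and Jensen's inequality finishes the proof. ∎

### A.2. A Dual Certificate

We use two published results.

- **Reweighting** (Cohen et al., 2015, Lemma 1). For $Z\in\mathbb R^{N\times p}$ and $\tau>0$, there is a diagonal matrix $S$ with entries in $[0,1]$, at most $p/\tau$ of them different from 1, such that the orthogonal projection onto the column space of $SZ$ has all diagonal entries at most $\tau$.
- **Bonami's inequality** (see O'Donnell, 2014, Chapter 9). A polynomial $g$ of degree at most 2 in independent uniform signs satisfies $\|g\|_r\le(r-1)\|g\|_2$ for $r\ge2$.

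Rescaling before a spectral estimate follows Forster (2002). Projecting random signs and bounding each coordinate is a step in the analysis of $\ell_1$ sampling by Cohen and Peng (2015).

**Lemma A.1.** *If $|I|=d\ge2$, then at least $3/4$ of the labellings of $I$ satisfy $\sqrt{2\Lambda_I(y)}\ge d-50\sqrt p\ln d$.*

*Proof.* Index the $N=\binom d2$ pairs by $e=\{a,b\}$. Let $Z$ have rows $z_e$, and put $t_e=y_ay_b$ for uniform $y$. Set $L=9\ln d$ and reweight with $\tau=1/(4L^2)$. Call the resulting projection $\Pi$, and put $\sigma_e=\sqrt{\Pi_{ee}}$. Then $L\sigma_e\le1/2$ and $\sum_e\sigma_e^2\le p$. Define

$$c_e=1-L\sigma_e,\qquad g_e=\sum_f\Pi_{ef}c_ft_f .$$

The functions $t_f$ are orthonormal, so $\|g_e\|_2^2\le\sum_f\Pi_{ef}^2=\sigma_e^2$. Take $r=3\ln d\ge2$. The inequalities of Bonami and Markov give $\Pr[|g_e|>L\sigma_e]\le3^{-r}\le d^{-3}$. Hence $|g_e|\le L\sigma_e$ for all $e$, with probability at least $1-N/d^3\ge3/4$.

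On this event $c_e-t_eg_e\in[1-2L\sigma_e,1]$, so $\alpha_e=S_{ee}(c_e-t_eg_e)$ lies in $[0,1]$. The vector $(c_et_e-g_e)_e$ is orthogonal to the columns of $SZ$, which means $\sum_e\alpha_et_ez_e=0$. For every $\mu$, therefore,

$$\sum_e[1-t_e\mu\cdot z_e]_+\ \ge\ \sum_e\alpha_e(1-t_e\mu\cdot z_e)\ =\ \sum_e\alpha_e\ \ge\ N-2L\sqrt{Np}-4L^2p .$$

Rearranging gives $(\sqrt N-L\sqrt p)^2\le\Lambda_I+5L^2p$, and so $\sqrt N\le\sqrt{\Lambda_I}+(1+\sqrt5)L\sqrt p$. Finally, use $d\le1+\sqrt{2N}$. ∎

### A.3. A Weighted Shattering Inequality

Lemma A.1 holds only with constant probability, and changing one label can change $\Lambda$ greatly because $\mu$ is unbounded. We amplify it by comparing many subsets $I$ at once.

In this subsection, $I$ contains each element of a finite set $V$ independently with probability $1/4$, and all labellings are uniform. For $f:\{\pm1\}^V\to[0,\infty)$ define

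$$f_I(u)=\mathbb E[f(y)\mid y_I=u],\qquad G_I(f)=\exp\big(\mathbb E_u\ln f_I(u)\big).$$

Thus $G_I(f)>0$ exactly when the support of $f$ shatters $I$. The next lemma is a weighted analogue of the count of shattered sets by Pajor (1985).

**Lemma A.2.** $\ \mathbb E_I\sqrt{G_I(f)}\ge\mathbb E_y\sqrt{f(y)}$.

*Proof.* We induct on $|V|$, with equality when $V$ is empty. Fix $v\in V$, and let $f^+,f^-$ be the restrictions to $y_v=\pm1$. Put $A=(f^++f^-)/2$ and $B=\sqrt{f^+f^-}$.

For $J\subseteq V\setminus\{v\}$ we have $G_J(f)=G_J(A)$. Cauchy–Schwarz gives $\sqrt{f^+_Jf^-_J}\ge B_J$, so $G_{J\cup\{v\}}(f)\ge G_J(B)$. By induction,

$$\mathbb E_I\sqrt{G_I(f)}\ge\mathbb E\big[\tfrac34\sqrt A+\tfrac14\sqrt B\big].$$

For $s\in[0,1]$,

$$\frac{(3+s)^2}{16}-\frac{1+s^2}2=\frac{(1-s)(1+7s)}{16}\ge0.$$

Taking $s=\sqrt{B/A}$ where $A>0$, we obtain pointwise

$$\tfrac34\sqrt A+\tfrac14\sqrt B\ \ge\ \sqrt{(A+B)/2}\ =\ \tfrac12\big(\sqrt{f^+}+\sqrt{f^-}\big).\qquad∎$$

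**Lemma A.3.** *For each $I\subseteq V$, let $\mathcal G_I\subseteq\{\pm1\}^I$ have measure at least $3/4$. Every $Y\subseteq\{\pm1\}^V$ of measure $\theta>0$ contains a labelling $y$ with $\Pr_I[y_I\in\mathcal G_I]\ge\theta^4/128$.*

*Proof.* Apply Lemma A.2 to $f=\mathbf 1_Y$. Since $G_I(f)\le1$, we have $\sqrt{G_I(f)}\ge\theta/2$ with probability at least $\theta/2$.

For such an $I$, the nonnegative function $\ln(1/f_I)$ has mean at most $\ln(4/\theta^2)$. By Markov's inequality, at least half of the patterns $u$ have $f_I(u)\ge\theta^4/16$. At least a quarter of all patterns have this property and also lie in $\mathcal G_I$. Therefore

$$\Pr_{I,y}[y\in Y,\ y_I\in\mathcal G_I]\ge\frac\theta2\cdot\frac14\cdot\frac{\theta^4}{16}.$$

Dividing by $\theta$ bounds the average over $y\in Y$. ∎

### A.4. Proof of Theorem 3.5

Put $\zeta=\eta/100$ and $T=\lceil1/\zeta\rceil$. Let $\mathsf h$ be the binary entropy in nats. Working downward, choose $\zeta=\beta_T>\dots>\beta_0>0$ with

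$$\mathsf h(\beta_j)\le\zeta^2\beta_{j+1}/4 .$$

Take $C\ge50/\zeta$. Increasing $C$ also forces $m$ to be as large as we need.

*Removing instances with large loss.* For each $y$ with $\Lambda(y)\le(1-\eta)m^2/2$, fix an optimal $\mu$. Let $\ell_{ab}$ be its loss on the pair $\{a,b\}$, and put $r_a=\sum_{b\ne a}\ell_{ab}$. Then $\sum_ar_a\le m^2$. Rank the instances by decreasing $r_a$. For some $j<T$, those with rank in $(\beta_jm,\beta_{j+1}m]$ have total $r_a$ at most $\zeta m^2$. Call them *middle*, the earlier ones *heavy*, and the later ones *light*. A light instance has $r_a\le m/\beta_{j+1}$, so

$$\sum_{a\text{ light}}r_a^2\le m^3/\beta_{j+1}.\tag{2}$$

Group the labellings by $j$ and by their heavy set $H$. For each $j$ there are at most $\exp(\mathsf h(\beta_j)m)$ groups.

*Bounding one group.* Fix a group and a member $y$. Let $V=[m]\setminus H$, and draw $I\subseteq V$ as in Section A.3. Pairs that touch a middle instance contribute at most $\zeta m^2$ to the loss. Pairs of light instances in $I$ contribute at most $(1-\eta)m^2/32$ in expectation, and changing whether $a\in I$ changes their contribution by at most $r_a$. By McDiarmid's inequality with (2), and Hoeffding's inequality for $|I|$,

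$$\Lambda_I(y)\le\frac{1-\eta+64\zeta}{32}\,m^2\qquad\text{and}\qquad|I|\ge(\tfrac14-2\zeta)m,\tag{3}$$

except with probability at most $2\exp(-2\zeta^2\beta_{j+1}m)$.

Let $\mathcal G_I=\{u:\sqrt{2\Lambda_I(u)}\ge|I|-\zeta m\}$. Since $\zeta m\ge50\sqrt p\ln m$, this set has measure at least $3/4$, by Lemma A.1 when $|I|\ge2$ and trivially otherwise. If $y_I\in\mathcal G_I$ and $|I|\ge(\frac14-2\zeta)m$, then

$$\Lambda_I(y)\ge\tfrac12(\tfrac14-3\zeta)^2m^2\ge\frac{1-24\zeta}{32}\,m^2 .$$

This contradicts (3), because $88\zeta<\eta$. So every member of the group has

$$\Pr_I[y_I\in\mathcal G_I]\le2\exp(-2\zeta^2\beta_{j+1}m).$$

By Lemma A.3, the projection of the group onto $V$ has measure at most $4\exp(-\zeta^2\beta_{j+1}m/2)$. The measure of the group itself is no larger.

*Summing.* All groups together have measure at most $4T\exp(-\zeta^2\beta_1m/4)$. For large $m$ this is at most $\exp(-cm)$ with $c=\zeta^2\beta_1/8$. ∎

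### A.5. Proof of Lemma 3.4, Parts 1 and 2

Let $Y_t=\{y:\Lambda(y)\le t\}$. We first show that it suffices to prove that $Y_t$ has VC dimension at most $\varphi(t)$ for every $t$. This adapts the shifting argument of Haussler (1995).

Identify labellings with subsets of $[m]$. The down-shift of a family at coordinate $a$ removes $a$ from each member unless the result is already a member. It preserves cardinality, does not decrease the number of edges, and creates no new shattered sets. It also preserves inclusion between families.

List $Y$ as $y^1,\dots,y^k$ in order of increasing $\Lambda$, and put $F_i=\{y^1,\dots,y^i\}$. Apply common shifts until all the resulting families $F_i^*$ are closed under taking subsets. They remain nested, so $F_i^*\setminus F_{i-1}^*$ consists of one set $U_i$. This set is shattered by $F_i^*$, and hence by $F_i\subseteq Y_{\Lambda(y^i)}$. Consequently

$$\mathrm{edges}(Y)\le\mathrm{edges}(F_k^*)=\sum_i|U_i|\le\sum_i\varphi(\Lambda(y^i)).$$

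Now suppose that $Y_t$ shatters a set $I$ of size $d$.

*Part 1.* Every labelling of $I$ has $\Lambda_I\le t$. If $d\ge C\sqrt p\ln p$ for a large enough $C$, Lemma A.1 gives $\sqrt{2t}\ge d-50\sqrt p\ln d\ge d/2$. In either case $d\le\varphi(t)$.

*Part 2.* For each pattern on $I$, fix an extension $y\in Y_t$ and an optimal $\mu$. At most $t$ pairs have $y_ay_b\,\mu\cdot z_{ab}\le0$. So at least half of the indices $b\in[m]$ belong to at most $4t/m$ such pairs. By averaging, a single $b$ has this property for at least $2^{d-1}$ patterns.

Each of these patterns agrees with the halfspace labelling $a\mapsto\mathrm{sign}(y_b\mu\cdot z_{ab})$, except possibly at $b$ and in $4t/m$ other places. Here $\mathrm{sign}(0)=-1$. Write $\Phi(s)=\sum_{i\le s}\binom di$. Homogeneous halfspaces in $\mathbb R^p$ have VC dimension $p$, so Sauer's lemma gives

$$2^{d-1}\le2\,\Phi(p)\,\Phi(4t/m).$$

If $d\ge20\max(p,4t/m)$, each factor $\Phi$ is at most $\exp(\mathsf h(1/20)d)\le2^{0.29d}$. This forces $d<5$, a contradiction. Hence $d\le20p+80t/m$. ∎

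### A.6. Proof of Lemma 3.4, Part 3

Let $c,C$ be the constants of Theorem 3.5 for $\eta$. Put

$$c'=\min(2\eta^2,c\eta),\qquad B=\lceil4/(c'\eta)\rceil,\qquad k=\lfloor m/B\rfloor .$$

For large $C'_\eta$ we have $\eta k\ge C\sqrt p\ln m$, and $k$ exceeds any prescribed function of $\eta$.

Let $y$ be uniform on a nonempty set $Y$. The quantity $\mathrm{edges}(Y)/(m|Y|)$ is the optimal error in predicting a uniformly chosen coordinate of $y$ from all the others.

*Reduction to nearly independent labels.* We use the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). Let $\pi$ be an independent uniform permutation of $[m]$, and consider the conditional entropies

$$H_i=H\big(y_{\pi(i+1)}\mid\pi,y_{\pi(1)},\dots,y_{\pi(i)}\big).$$

They lie in $[0,\ln2]$ and are nonincreasing in $i$. So some $0\le j<B$ has $H_{jk}-H_{(j+1)k-1}\le1/B$.

Let $W$ consist of $\pi$ and the first $jk$ labels in that order, and let $J$ be the next $k$ indices. Let $\nu_W$ be the conditional law of $y_J$, and $Q_W$ the product of its marginals. By symmetry and the chain rule,

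$$\mathbb E\,\mathrm{KL}(\nu_W\|Q_W)=kH_{jk}-\sum_{i=jk}^{(j+1)k-1}H_i\le k/B.\tag{4}$$

For $a\in J$ put $w_a=2\min_{s=\pm1}\Pr[y_a=s\mid W]$, and let $\bar w$ be the average of the $w_a$. Predicting from fewer labels cannot lower the optimal error, so

$$\frac{\mathrm{edges}(Y)}{m|Y|}\le\frac12\,\mathbb E\bar w.\tag{5}$$

*Independent labels have large loss.* Fix $W$, and consider the event

$$D_W=\big\{\sqrt{2\Lambda_J}<(\bar w-2\eta)k\big\}.$$

We claim that $Q_W(D_W)\le2\exp(-c'k)$. The event is empty unless $\bar w>2\eta$, so assume this.

To sample from $Q_W$, put each $a\in J$ into a set $F$ independently with probability $w_a$. Give the members of $F$ uniform labels, and give every other index its more likely label. By Hoeffding's inequality, $|F|\ge(\bar w-\eta)k\ge\eta k$, except with probability $\exp(-2\eta^2k)$. Given such an $F$, Theorem 3.5 shows that, except with probability $\exp(-c\eta k)$,

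$$\sqrt{2\Lambda_J}\ge\sqrt{2\Lambda_F}\ge(1-\eta)|F|\ge(\bar w-2\eta)k.$$

This proves the claim.

*Returning to $Y$.* For any event $D$, data processing gives $\mathrm{KL}(\nu\|Q)\ge\nu(D)\ln(1/Q(D))-\ln2$. With (4), and for $k$ large,

$$\mathbb E\,\nu_W(D_W)\le\frac{k/B+\ln2}{c'k-\ln2}\le\eta .$$

Since $\bar w\le1$, it follows that $\mathbb E\sqrt{2\Lambda_J(y)}\ge(\mathbb E\bar w-3\eta)k$.

On the other hand, $J$ is a uniform $k$-subset independent of $y$. Restricting an optimal $\mu$ for $y$ to the pairs in $J$ gives $\mathbb E[\Lambda_J(y)\mid y]\le(k/m)^2\Lambda(y)$. Jensen's inequality now yields

$$\mathbb E\bar w\le\frac1m\,\mathbb E\sqrt{2\Lambda(y)}+3\eta .$$

Substituting into (5) gives $\mathrm{edges}(Y)/|Y|\le\mathbb E\sqrt{\Lambda(y)/2}+\frac32\eta m$, as required. ∎

## References

Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

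Balcan, M.-F. and Blum, A. On a theory of learning with similarity functions. *ICML*, 2006.

Bao, H., Shimada, T., Xu, L., Sato, I., and Sugiyama, M. Pairwise supervision can provably elicit a decision boundary. *AISTATS*, 2022.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015. arXiv:1408.5099.

Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

Cortes, C., Mohri, M., and Rostamizadeh, A. Generalization bounds for learning kernels. *ICML*, 2010.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

Haussler, D., Littlestone, N., and Warmuth, M. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

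Kar, P. Generalization guarantees for a binary classification framework for two-stage multiple kernel learning. arXiv:1302.0406, 2013.

Kar, P., Sriperumbudur, B., Jain, P., and Karnick, H. On the generalization ability of online learning algorithms for pairwise loss functions. *ICML*, 2013.

Kumar, A., Niculescu-Mizil, A., Kavukcuoglu, K., and Daumé, H. A binary classification framework for two-stage multiple kernel learning. *ICML*, 2012.

Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Pajor, A. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

Srebro, N. and Ben-David, S. Learning bounds for support vector machines with learned kernels. *COLT*, 2006.
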